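# The Cost of a Cyclic Iteration: A Gauss–Seidel Sweep from $p^{2/3}$ Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

A cyclic gradient iteration updates $d$ subvectors of a $p$-dimensional parameter one after another, while its non-cyclic counterpart updates them simultaneously. When only the full gradient can be evaluated, the direct implementation of the cyclic iteration is $d$ times as expensive. This work asks how much of that factor is unavoidable, and answers the question for convex quadratic losses.

For coordinate-by-coordinate minimization (the Gauss–Seidel sweep), the number of gradients needed to compute one sweep to a small relative accuracy $\epsilon$ is of exact order $\min\{p,(p/\epsilon)^{2/3}\}$. No assumption is made on the sparsity or the spectrum of the Hessian. Randomization is essential, since deterministic implementations need order $p$ gradients. Bounds are also obtained for every subvector length $m$ and for smaller gains. They match up to a factor $1+\sqrt\epsilon\,\ln m$ for randomized implementations, and up to a constant for deterministic ones.

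## 1 Introduction

### 1.1 Motivation

Let $L(\theta)$ be a loss function with gradient $g(\theta)$, and let $\theta\in\mathbb R^p$ be divided into $d$ subvectors. Hernández Cuevas (2017, Chapter 6) compares cyclic and non-cyclic stochastic approximation at equal computational cost. Under certain conditions, the ratio of the two mean squared errors tends to a power of $c^{\rm cyc}/c^{\rm non}$, the ratio of the per-iteration costs. Section 6.1 of that dissertation studies this ratio by fixing a computational graph for the update and counting the operations that can be shared or reused. A fuller study of cost is listed there as future work.

Fixing the graph also fixes the way in which the cyclic iterate is reached. However, an implementation only has to deliver the end point of the iteration, and it need not visit the intermediate points. This suggests the following question:

> *How many non-cyclic iterations' worth of gradients does it take to produce the result of one cyclic iteration?*

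The question matters when a partial gradient costs about as much as the full gradient, as is common with simulations and automatic differentiation (Baur and Strassen 1983; Nesterov 2012). Since each subvector update depends on all previous ones, it is natural to expect that about $d$ gradients are needed. For randomized implementations this expectation is wrong by a power of $d$.

### 1.2 Literature Review

For a quadratic loss, a gradient evaluation is equivalent to a product with the Hessian $H$. The cyclic iteration solves a linear system formed from the lower triangle of $H$. Thus the matrix that can be queried is not the matrix to be inverted. This separates our problem from the matrix–vector complexity of linear systems (Braverman et al. 2020; Dereziński et al. 2026). Analyses of cyclic coordinate descent, such as Sun and Ye (2021), count sweeps rather than the gradients needed for one sweep.

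The closest work recovers a prescribed part of a matrix from products. Bekas et al. (2007) estimate the diagonal using random signs. Amsel et al. (2024) show that near-optimal approximation on a pattern with $s$ entries per row takes a number of products proportional to $s$. A triangle has $s$ of order $p$, so their method gives no saving here. Hierarchical methods (Chen et al. 2024) are accurate when off-diagonal blocks are nearly of low rank, which we do not assume. We know of no earlier upper bound of smaller order than $p$ for a general Gauss–Seidel sweep, and of no earlier lower bound.

Several known tools are used below.

- Removing a low-rank part before sampling follows Meyer et al. (2021). We use the Nyström error bound of Frangella et al. (2023).
- The dyadic splitting of a triangle is classical (see Kwapień and Pełczyński 1970).
- Algorithm 1 and its Lyapunov function adapt the variance-reduced forward–backward–forward method of Alacaoglu and Malitsky (2022). Our version keeps a separate reference point for each dyadic scale.
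- The lower bound conditions an invariant random matrix on adaptive queries, as in Braverman et al. (2020). It also steers a vector around a sphere by many small steps, a device familiar from work on products of projections (Kopecká and Müller 2014).

### 1.3 This Work's Contribution

Suppose the subvectors have length $m=p/d$, and that each gain times the curvature of its own subvector is at most $\omega\le1$. Let $c^{\rm det}$ and $c^{\rm ran}$ be the numbers of gradients that deterministic and randomized implementations need for relative accuracy $\epsilon$ (Definition 1). Put
$$\nu=\omega d/\epsilon .$$
We write $\asymp$ for equality up to absolute constants. For $\epsilon$ below an absolute constant we prove the following.

1. The deterministic cost is $c^{\rm det}\asymp 1+\min\{d,\nu\}$ (Theorem 1).
2. A randomized implementation uses $O\big(1+m^{1/3}\nu^{2/3}(1+\sqrt\epsilon\ln m)\big)$ gradients (Theorem 2).
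3. Every randomized implementation needs order $\min\{d,\nu,m^{1/3}\nu^{2/3}\}$ gradients, even if the diagonal blocks of $H$ are known (Theorem 3).

In particular, a Gauss–Seidel sweep has $c^{\rm det}\asymp p$ and $c^{\rm ran}\asymp\min\{p,(p/\epsilon)^{2/3}\}$.

### 1.4 Overview of Contents

Section 2 defines the cost. Section 3 treats deterministic implementations. Sections 4 and 5 prove the upper and lower bounds for randomized implementations. Section 6 gives special cases and discusses the conditions, and Section 7 contains concluding remarks.

## 2 Preliminaries

### 2.1 Rewriting the Cyclic Iteration

We write $x_j$ for the $j$th subvector of $x$ and $H_{ij}$ for the blocks of $H$. The notation $\|\cdot\|$ denotes the Euclidean or operator norm. A cyclic iteration performs $\theta_j\leftarrow\theta_j-a^{(j)}g_j(\theta)$ for $j=1,\dots,d$ in turn, where the gains $a^{(j)}>0$ are known. The following conditions are assumed throughout.

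**A0** There are $d\ge2$ disjoint subvectors, each of length $m$.

**A1** $L$ is quadratic with Hessian $H\succeq0$.

**A2** $a^{(j)}H_{jj}\preceq\omega I$ for all $j$, where $\omega\in(0,1]$ is known.

**A3** $L$ is accessible only through evaluations of the full gradient. Arithmetic is exact.

Dividing $\theta_j$ by $\sqrt{a^{(j)}}$ makes every gain equal to one. We work in these coordinates, in which A2 reads $H_{jj}\preceq\omega I$.

Let $\operatorname{low}(H)$ be the strictly lower block-triangular part of $H$. From a point $\theta$, the non-cyclic displacement is $b=-g(\theta)$. The cyclic displacement satisfies $\Delta_i=b_i-\sum_{j<i}H_{ij}\Delta_j$, that is,
$$T\Delta=b,\qquad T=I+\operatorname{low}(H).\tag{1}$$
When $H_{jj}=I$ for all $j$, this is the block Gauss–Seidel sweep. Define $\|x\|_+^2=x^\top(I+H)x$.

**Lemma 1.**

(i) For every $x$, $\;2x^\top Tx\ge\|x\|_+^2$, and hence $\|x\|_+\le2\|Tx\|$. In particular $\|\Delta\|\le2\|b\|$.

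(ii) Let $0\preceq R\preceq H$, and let $R'$ be the principal submatrix of $R$ on $\ell$ subvectors. Then $\|R'\|\le\omega\ell$ and $\|\operatorname{low}(R')\|\le\omega(\ell-1)$.

*Proof.* We have $2x^\top Tx=2\|x\|^2+x^\top Hx-\sum_jx_j^\top H_{jj}x_j$. Part (i) follows from A2 and the Cauchy–Schwarz inequality.

For (ii), positive semidefiniteness gives $|x_i^\top R_{ij}x_j|\le\omega\|x_i\|\|x_j\|$. Summing gives the first bound. The second holds because each of the $\ell-1$ block subdiagonals has norm at most $\omega$. ∎

### 2.2 Cost of Implementation

An implementation first evaluates $g(\theta)$, which gives $b$. Each further evaluation amounts to a *product* $Hz=g(\theta+z)-g(\theta)$, where $z$ may depend on all earlier answers.

**Definition 1.** Let $0<\epsilon<1/25$. The cost $c^{\rm det}$ is the least value of $1+q$ for which a deterministic procedure, using at most $q$ products, returns $\hat\Delta$ with
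$$\|\hat\Delta-\Delta\|\le\epsilon\|b\|\tag{2}$$
for every $b$ and every $H$ satisfying A0–A2. The cost $c^{\rm ran}$ is defined in the same way for randomized procedures, which must satisfy (2) with probability at least $0.9$ on every instance.

A non-cyclic iteration uses one gradient, so these costs play the role of $c^{\rm cyc}/c^{\rm non}$. Clearly $1\le c^{\rm ran}\le c^{\rm det}\le d$.

## 3 Cost of Deterministic Implementations

A simple way to save gradients is to update several consecutive subvectors simultaneously. This section shows that no deterministic procedure is substantially better.

**Theorem 1.** $\displaystyle \frac1{84}\min\{d,\nu\}\le c^{\rm det}\le\min\{d,\,1+8\nu\}$.

*Proof. Upper bound.* Let $\ell=1+\lfloor\epsilon/(8\omega)\rfloor$, and form $\lceil d/\ell\rceil$ consecutive groups of at most $\ell$ subvectors. Update the groups in order, using one gradient per group. The cost is at most $\min\{d,1+8\nu\}$.

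The resulting displacement satisfies $(T-G)\hat\Delta=b$, where $G$ is the part of $\operatorname{low}(H)$ inside the groups. By Lemma 1,
$$\|\hat\Delta-\Delta\|_+\le2\|G\hat\Delta\|\le\tfrac\epsilon4\big(\|\Delta\|+\|\hat\Delta-\Delta\|_+\big).$$
Thus $\|\hat\Delta-\Delta\|_+\le\epsilon\|\Delta\|/3$, which implies (2).

*Lower bound.* Now let $\ell=2\lceil20\epsilon/\omega\rceil$ and $r=\lfloor d/\ell\rfloor$. Suppose a valid procedure uses $q<r/2$ products. Let each $b_j$ be the first coordinate vector $e_1\in\mathbb R^m$, and run the procedure on $H^0=(\omega/2)I$. For this Hessian $\Delta=b$.

Form $r$ consecutive groups of $\ell$ subvectors. For $\alpha\in[-1,1]^r$, let $v_j=\alpha_ie_1$ when $j$ is in group $i$, and let $v_j=0$ for the remaining $j$. The vectors $\alpha$ for which $v$ is orthogonal to all $q$ queries form a nonempty polytope. At a vertex, at least $r-q\ge r/2$ coordinates equal $\pm1$. Fix such a vertex. The matrix $H^1=(\omega/2)(I+vv^\top)$ satisfies A2 and gives the same answers as $H^0$.

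Under $H^1$ we have $\Delta_j=\delta_je_1$. Within a group with $\alpha_i=\pm1$, equation (1) gives $\delta_{j+1}=(1-\omega/2)\delta_j$. Put $\tau=(1-\omega/2)^{\ell/2}\le e^{-10\epsilon}$, so that $1-\tau>8\epsilon$. For $j$ in the first half of such a group,
$$\tau(\delta_j-1)-(\delta_{j+\ell/2}-1)=1-\tau ,$$
and hence $(\delta_j-1)^2+(\delta_{j+\ell/2}-1)^2\ge(1-\tau)^2/2$. There are at least $r\ell/4\ge d/8$ such disjoint pairs. Therefore
$$\|\Delta-b\|^2\ge d(1-\tau)^2/16>4\epsilon^2\|b\|^2 .$$
No output satisfies (2) for both Hessians, a contradiction.

Consequently $q\ge r/2$, and $1+q>d/(2\ell)\ge(4/d+80/\nu)^{-1}\ge\min\{d,\nu\}/84$. ∎

## 4 A Randomized Implementation

This section solves (1) by an inner stochastic approximation procedure. Section 4.1 splits $T$ into a known part and parts that can be sampled with one product. Section 4.2 analyzes one stage of the procedure, and Section 4.3 combines the stages.

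We assume $d=2^n$. This can be arranged by appending subvectors on which $H$ and $b$ vanish, which less than doubles $d$, $p$ and $\nu$.

### 4.1 Splitting the Triangular System

**Lemma 2** (Frangella et al. 2023, Lemma 2.1 and Proposition 2.2). Let $2\le k\le p/2$, let $\Omega$ be a $p\times2k$ standard Gaussian matrix, and put $\hat H=H\Omega(\Omega^\top H\Omega)^\dagger(H\Omega)^\top$. Then $0\preceq\hat H\preceq H$. If $\mu_1\ge\mu_2\ge\cdots$ are the eigenvalues of $H$, then
$$E\|H-\hat H\|\le\Big(1+\frac{2k}{k-1}\Big)\mu_{k+1}+\frac{4e^2k}{k^2-1}\sum_{j>k}\mu_j .$$

The right-hand side is at most $45\operatorname{trace}(H)/k\le45\,\omega p/k$.

For the rest of Sections 4.1 and 4.2, suppose that $\hat H$ is known and that $R=H-\hat H$ satisfies
$$0\preceq R\preceq H,\qquad\|R\|\le\lambda\tag{3}$$
for a known $\lambda>0$. A product with $R$ costs one product with $H$.

At *level* $i\in\{1,\dots,n\}$, divide the subvectors into $2^i$ consecutive groups of equal size. Pair the first group with the second, the third with the fourth, and so on. Write $(C,C')$ for a pair, with $C$ the earlier group, and write $P_C$ for the coordinate projection onto $C$. Define
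$$T_0=I+\operatorname{low}(\hat H),\qquad T_i=\sum_{(C,C')}P_{C'}RP_C .$$
Any two distinct subvectors are first separated at exactly one level, so $T=\sum_{i=0}^nT_i$.

For $i\ge1$, computing $T_ix$ takes $2^{i-1}$ products. With independent uniform signs $\zeta_C$, a single product gives
$$\hat T_ix=\Big(\sum_{(C,C')}\zeta_CP_{C'}\Big)R\Big(\sum_{(C,C')}\zeta_CP_C\Big)x .$$

**Lemma 3.** For $i\ge1$, $\;E[\hat T_ix]=T_ix$ and $E\|\hat T_ix\|^2\le\sigma_i^2\|x\|^2$, where
$$\sigma_i^2=\lambda\min\{\lambda,\ \omega d\,2^{-i}\}.$$

*Proof.* Cross terms have mean zero, which gives the first claim. The left factor of $\hat T_i$ has norm one, and $R^2\preceq\lambda R$. Therefore
$$E\|\hat T_ix\|^2\le\sum_C\|RP_Cx\|^2\le\lambda\sum_Cx^\top P_CRP_Cx .$$
Finally, $\|P_CRP_C\|\le\min\{\lambda,\omega d2^{-i}\}$ by (3) and Lemma 1(ii). ∎

### 4.2 Analyzing One Stage

Fine levels have small variance and can be sampled directly. Coarse levels have large variance but are cheap to evaluate exactly, so each of them is given its own reference point.

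For an integer $0\le J\le n$, put
$$A=\sum_{i=1}^J(2^i\sigma_i^2)^{1/3},\qquad B=\sum_{i=J+1}^n\sigma_i,\qquad
s_i=\begin{cases}(2^i\sigma_i^2)^{1/3}/(2A),&i\le J,\\ \sigma_i/(2B),&i>J.\end{cases}$$
Also put $\pi_i=s_i^22^{-i}$ for $1\le i\le J$, and $\pi_0=1-\sum_{i=1}^J\pi_i>0$.

---

**Algorithm 1** (One stage)

*Require:* a starting vector $x^0$ and integers $J$ and $N\ge2^J$.

Set $x=w_1=\dots=w_J=x^0$, and set $w_i=0$ for $i>J$. Here each $w_i$ is a full vector in $\mathbb R^p$. Compute $T_iw_i$ for $1\le i\le J$. Repeat the following steps $1024N$ times, with fresh randomness.

1. Put $\bar x=\pi_0x+\sum_{i=1}^J\pi_iw_i$.
2. Solve $\big(I+\frac1NT_0\big)y=\bar x-\frac1N\big(\sum_{i=1}^JT_iw_i-b\big)$.
3. Select level $i$ with probability $s_i$ and put $\xi=s_i^{-1}\hat T_i(y-w_i)$. If no level is selected, put $\xi=0$. Replace $x$ by $y-\xi/N$.
4. For each $1\le i\le J$, with probability $s_i2^{-i}$, replace $w_i$ by $x$ and recompute $T_iw_i$.

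*Return* the average $x^1$ of the vectors $y$.

---

The matrix in step 2 is known and triangular with positive diagonal, so that step uses no products.

**Lemma 4.** Algorithm 1 uses at most $1300N$ products in expectation. If (3) holds, $N^2\ge8A^3$ and $N\ge8B^2$, then
$$E\|x^1-\Delta\|_+^2\le2^{-8}\|x^0-\Delta\|^2+\frac{8B^2}{N}\|\Delta\|^2 .$$

*Proof.* Initialization uses fewer than $N$ products. Each repetition uses at most $1+\sum_{i\le J}s_i/2\le5/4$ products in expectation. This proves the first claim.

Put $\eta=1/N$. Condition on the state at the start of a repetition, and mark updated quantities with a prime. Steps 2 and 3 give $\bar x-y+\eta E\xi=\eta T(y-\Delta)$. Expanding squares,
$$E\|x'-\Delta\|^2=\|\bar x-\Delta\|^2-\|\bar x-y\|^2-2\eta(y-\Delta)^\top T(y-\Delta)+\eta^2E\|\xi\|^2 .\tag{4}$$
The function $z\mapsto\|z-\Delta\|^2-\|z-y\|^2$ is affine. Hence the first two terms of (4) add up to at most
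$$\pi_0\|x-\Delta\|^2+\sum_{i=1}^J\pi_i\big(\|w_i-\Delta\|^2-\|w_i-y\|^2\big).$$
The third term is at most $-\eta\|y-\Delta\|_+^2$, by Lemma 1(i).

For $i\le J$ we have $\eta^2\sigma_i^2/s_i=8A^3\eta^2\pi_i\le\pi_i$. Also $\sum_{i>J}\sigma_i^2/s_i=2B^2$. Lemma 3 and the inequality $8\eta B^2\le1$ then give
$$\begin{aligned}\eta^2E\|\xi\|^2&\le\sum_{i=1}^J\pi_i\|w_i-y\|^2+2\eta^2B^2\|y\|^2\\
&\le\sum_{i=1}^J\pi_i\|w_i-y\|^2+\frac\eta2\|y-\Delta\|_+^2+4\eta^2B^2\|\Delta\|^2 .\end{aligned}$$

Define $\Psi=\pi_0\|x-\Delta\|^2+\sum_{i=1}^Js_i\|w_i-\Delta\|^2$. By step 4,
$$E\Psi'=E\|x'-\Delta\|^2+\sum_{i=1}^J(s_i-\pi_i)\|w_i-\Delta\|^2 .$$
Substituting the bounds on (4) yields
$$E\Psi'\le\Psi-\frac\eta2\|y-\Delta\|_+^2+4\eta^2B^2\|\Delta\|^2 .$$
Initially $\Psi\le2\|x^0-\Delta\|^2$. Take expectations, sum over the repetitions, and divide by $1024N\eta/2=512$. The result follows from the convexity of $\|\cdot\|_+^2$. ∎

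### 4.3 An Upper Bound on the Cost

**Theorem 2.** There is an absolute constant $C$ such that
$$c^{\rm ran}\le C\Big(1+m^{1/3}\nu^{2/3}\big(1+\sqrt\epsilon\,\ln m\big)\Big).$$

*Proof.* By Theorem 1 we may assume $\nu\ge1$. Put $\phi=1+\sqrt\epsilon\ln m$, $C_0=4500$ and $K=2500$. Let $k$ be the smallest power of two that is at least $Km^{1/3}\nu^{2/3}\phi$. We show that $O(k)$ products suffice. If $2k>d$, the direct implementation achieves this, so assume $2k\le d$.

*Step 1: removing a low-rank part.* Compute $\hat H$ as in Lemma 2, using $2k$ products. By Markov's inequality, (3) holds with $\lambda=C_0\omega p/k$ with probability at least $0.99$. Condition on such an $\hat H$. Put $\Lambda^2=\lambda\omega d$. Then
$$\frac{\Lambda^2}{k^2}=\frac{C_0\epsilon^2m\nu^2}{k^3}\le\frac{C_0\epsilon^2}{K^3\phi^3},\qquad
2^i\sigma_i^2=\Lambda^2\min\Big\{1,\frac{C_0m2^i}{k}\Big\}.\tag{5}$$
Whenever $N=2^J\le k$, summing geometric series gives
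$$A\le\Lambda^{2/3}\big(\log_2(C_0m)+6\big)\le\frac{20\,\phi\,\Lambda^{2/3}}{\sqrt\epsilon},\qquad B^2\le\frac{6\Lambda^2}{N}.\tag{6}$$

*Step 2: the stages.* Put $\Gamma=\min\{1/\epsilon,\nu\}\ge1$. Start from $0$ if $\omega d\ge1$, and from $b$ otherwise. Since $b-\Delta=\operatorname{low}(H)\Delta$, Lemma 1(ii) shows that the initial error is at most $\min\{1,\omega d\}\|\Delta\|=\epsilon\Gamma\|\Delta\|$.

Let $t$ be the least integer with $2^{4t}\ge100\Gamma$, so that $4^t\le40\sqrt\Gamma$. Run Algorithm 1 with $N=k2^{-t},k2^{-t+1},\dots,k$ and $J=\log_2N$. Each stage starts from the output of the previous one.

Every such $N$ is a power of two, since $N\ge K\nu^{2/3}/(7\nu^{1/4})\ge2$. Also $N^{-2}\le40\epsilon^{-1/2}k^{-2}$. Thus (5) and (6) give
$$\frac{8A^3}{N^2}\le\frac{8\cdot20^3\cdot40\,C_0}{K^3}<1,\qquad
\frac{8B^2}{N}\le\frac{48\Lambda^2}{N^2}\le\frac{48\cdot40\,C_0}{K^3}<1 .$$
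Lemma 4 therefore applies at every stage.

*Step 3: error and cost.* Iterating Lemma 4, the final output satisfies
$$E\|\hat\Delta-\Delta\|_+^2\le\Big(2^{-8t}\epsilon^2\Gamma^2+\frac{48\Lambda^2}{k^2}\sum_{s\ge0}64^{-s}\Big)\|\Delta\|^2\le\frac{\epsilon^2}{400}\|\Delta\|^2 .$$
With probability at least $0.99$, therefore, $\|\hat\Delta-\Delta\|_+\le\epsilon\|\Delta\|/2\le\epsilon\|b\|$.

The stages use at most $2600k$ products in expectation. Abort if they would use more than $260000k$, an event of probability at most $0.01$. The total probability of failure is at most $0.03$. ∎

## 5 A Lower Bound for Randomized Implementations

This section constructs losses on which the cyclic iteration carries an auxiliary state around a sphere of radius about $d/r$ in $\mathbb R^r$. Along the way, some subvectors record random coordinates of the state after an unknown rotation. The path spreads evenly over all $r$ directions, so about $r$ products are needed to predict the recorded values.

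Section 5.1 defines the losses, Section 5.2 analyzes them, and Section 5.3 proves the bound. The letters $n,k,r,t$ are given new meanings here.

### 5.1 A Family of Losses

Put $n=\lfloor d/4\rfloor$, and let $r$ be an even integer with $2\le r<n$. Define
$$\gamma=\frac\omega2,\qquad\kappa=\frac1{200},\qquad h=\Big\lfloor\frac nr\Big\rfloor,\qquad m'=\min\{m,r\},\qquad\rho=\frac{m'}r,\qquad\chi=\gamma h\sqrt\rho .$$
For $t=0,\dots,n$, let
$$y_t=h\sqrt{2/r}\,\Big(\cos\frac{2\pi st}{n},\ \sin\frac{2\pi st}{n}\Big)_{s=1}^{r/2}\in\mathbb R^r .$$
By trigonometric orthogonality,
$$\|y_t\|=h,\qquad\sum_{t=1}^ny_ty_t^\top=\frac{nh^2}{r}I .\tag{7}$$
The step length $\delta=\|y_t-y_{t-1}\|$ does not depend on $t$, and $0<\delta\le\pi hr/n\le\pi$.

Let $O$ be a uniformly distributed $r\times r$ orthogonal matrix. For $t=1,\dots,n$, let $S_t$ and $S_t'$ be $m'\times r$ matrices, each of which selects a uniformly random set of $m'$ coordinates. All these matrices are independent. Note that $E[S_t^\top S_t]=\rho I$.

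We assign to subvector $j$ a matrix $F_j\in\mathbb R^{m\times r}$ and a vector $b_j$, padding with zero rows where needed. The first $h$ subvectors are *starters*. They are followed, for $t=1,\dots,n$, by a *mover*, a *reader* and a *damper*, in that order.

| Subvector | $F_j$ | $b_j$ |
|---|---|---|
| starter $j$ | $y_0^\top/h$ | $1+\gamma(j-1)$ |
| mover $t$ | $(y_t-y_{t-1})^\top/\delta$ | $\delta(1-\gamma/2)$ |
| reader $t$ | $\kappa S_tO$ | $0$ |
| damper $t$ | $S_t'$ | $\gamma S_t'y_t$ |

This uses $h+3n\le d$ subvectors. For the others, put $F_j=0$ and $b_j=0$. Define
$$H_{jj}=\omega I,\qquad H_{ij}=\gamma F_iF_j^\top\quad(i\ne j).$$

Let $F$ be the matrix obtained by stacking the $F_j$. Then $H=\gamma FF^\top+D$, where $D$ is block diagonal with blocks $\omega I-\gamma F_jF_j^\top\succeq\gamma I$. Thus $H$ is positive definite and satisfies A2.

Neither $D$ nor $b$ depends on $O$. Given the selection matrices, a product with $H$ can therefore be computed from one product with $O^\top$ and one with $O$.

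### 5.2 Analyzing the Family

Let $Z=(S_tOy_t)_{t=1}^n$ and $W=n\rho h^2$. The first lemma shows that the readers essentially record $Z$.

**Lemma 5.** The readers' part of $\Delta$ equals $-\gamma\kappa(Z+\tilde Z)$, where $E\|\tilde Z\|^2\le\kappa^2W$. Moreover, $E\|b\|^2\le n(12+3\chi^2)$.

*Proof.* Define the state $Y_j=\sum_{i\le j}F_i^\top\Delta_i$. Equation (1) becomes
$$\Delta_j=b_j-\gamma F_jY_{j-1},\qquad Y_j=Y_{j-1}+F_j^\top\Delta_j .$$
By induction each starter has $\Delta_j=1$, so $Y_h=y_0$. The other subvectors act as follows.

- For mover $t$ we have $F_jy_{t-1}=-\delta/2$, because $\|y_t\|=\|y_{t-1}\|$. It therefore sends the state $y_{t-1}+u$ to $y_t+(I-\gamma F_j^\top F_j)u$. The norm of the deviation does not increase.
- Reader $t$ sends $y_t+u$ to $y_t+u-\beta\Pi_t(y_t+u)$, where $\beta=\gamma\kappa^2$ and $\Pi_t=O^\top S_t^\top S_tO$ is an orthogonal projection. The projected part of the new deviation is $(1-\beta)\Pi_tu-\beta\Pi_ty_t$. By convexity, the squared norm of the new deviation is at most $\|u\|^2+\beta\|\Pi_ty_t\|^2$.
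- Damper $t$ sends $y_t+u$ to $y_t+(I-\gamma S_t'^\top S_t')u$. Since $S_t'$ is independent of $u$, the expected squared deviation is multiplied by at most $1-\gamma\rho$.

Let $y_t+u_t$ be the state just before reader $t$. Then $u_1=0$ and
$$E\|u_{t+1}\|^2\le(1-\gamma\rho)\big(E\|u_t\|^2+\gamma\rho\kappa^2h^2\big).$$
By induction, $E\|u_t\|^2\le\kappa^2h^2$.

The displacement of reader $t$ is $-\gamma\kappa S_tO(y_t+u_t)$. Put $\tilde Z=(S_tOu_t)_t$. Since $S_t$ is independent of $(O,u_t)$, we get $E\|\tilde Z\|^2=\rho\sum_tE\|u_t\|^2\le\kappa^2W$.

Finally, consider $E\|b\|^2$. Since $h\le n\rho$, the starters contribute at most $2h+2\gamma^2h^3\le2n+2n\chi^2$. The movers contribute at most $10n$, and the dampers contribute $n\chi^2$. ∎

The second lemma shows that $Z$ cannot be predicted from few products.

**Lemma 6.** Suppose a procedure knows all $S_t$ and $S_t'$, makes $k\le r/1000$ adaptive products with $O$ or $O^\top$, and returns $\hat Z$. Then
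$$P\big(\|\hat Z-Z\|>\sqrt W/10\big)\ge0.145 .$$

*Proof.* Condition on the selection matrices and on the procedure's internal randomness. We answer the queries by revealing $O$ on a growing subspace $V$, initially $\{0\}$. We claim that, conditionally on what has been revealed, $O$ is a uniformly distributed isometry from $V^\perp$ to $U^\perp$, where $U=OV$.

To answer a query $Oz$, reveal the image of a unit vector in $V^\perp$ parallel to the component of $z$ in $V^\perp$. If that component vanishes, use any unit vector in $V^\perp$. Treat a query $O^\top z$ in the same way within $U^\perp$. Each query reveals one new pair $(v,Ov)$ with $v\perp V$. By invariance, a uniform isometry conditioned on such a pair is uniform between the orthogonal complements. The claim follows by induction, and finally $\dim V=k$.

Let $\mathcal G$ denote all the information revealed or conditioned on, and let $P_U,P_V$ be the orthogonal projections onto $U,V$. Write $Z=Z^0+Z'$, where $Z^0$ is $\mathcal G$-measurable and $Z'=\big(S_tO(I-P_V)y_t\big)_t$.

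Consider the entry of $Z'$ that corresponds to a row $a^\top$ of $S_t$. Given $\mathcal G$, it has the law of $\|(I-P_U)a\|\,\|(I-P_V)y_t\|\,X$, where $X$ is a coordinate of a uniform unit vector in $\mathbb R^{r-k}$. We have $EX^2=1/(r-k)$ and $EX^4\le3(EX^2)^2$. Put $\alpha_t=\|S_tP_U\|_F^2/m'$ and $\beta_t=\|P_Vy_t\|^2/h^2$, both in $[0,1]$. Then
$$Q:=E\big[\|Z'\|^2\mid\mathcal G\big]=\frac{m'h^2}{r-k}\sum_{t=1}^n(1-\alpha_t)(1-\beta_t).$$
The Cauchy–Schwarz inequality gives
$$E\big[\|Z'\|^4\mid\mathcal G\big]\le3Q^2\le3\Big(\frac{rW}{r-k}\Big)^2\le3.01\,W^2 .$$

By (7), $\sum_t\beta_t=nk/r$. Let $\Sigma=\sum_tS_t^\top S_t$. Then
$$\sum_t\alpha_t=\frac{\operatorname{trace}(P_U\Sigma)}{m'}\le\frac{\sqrt k\,\|\Sigma\|_F}{m'},\qquad
E\|\Sigma\|_F^2=nm'+\frac{n(n-1)m'^2}{r}\le\frac{2n^2m'^2}{r}.$$
It follows that $E\|Z'\|^2\ge W\big(1-\sqrt{2k/r}-k/r\big)\ge0.95\,W$. By the Paley–Zygmund inequality,
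$$P\big(\|Z'\|^2>W/100\big)\ge0.94^2/3.01>0.29 .$$

Given $\mathcal G$, the vector $\hat Z-Z^0$ is fixed and $Z'$ has the same law as $-Z'$. At least one of the two norms $\|\hat Z-Z^0\pm Z'\|$ is at least $\|Z'\|$. The required probability is therefore at least $0.29/2$. ∎

### 5.3 The Lower Bound

**Theorem 3.** Let $\epsilon\le\epsilon_0=1/160000$. There is an absolute constant $c>0$ such that
$$c^{\rm ran}\ge c\min\{d,\ \nu,\ m^{1/3}\nu^{2/3}\}.$$
This holds even if it is known that $H_{jj}=\omega I$ for all $j$ and that $H\succeq(\omega/2)I$.

*Proof.* Take a valid procedure with $q$ products, and put $r=2000(q+1)$. If $r\ge n$, then $d\le8r$ and the bound holds. Otherwise, run the procedure on the random instance of Section 5.1.

Let $\hat Z$ be the readers' part of $\hat\Delta$ (without the padded coordinates) divided by $-\gamma\kappa$. Lemma 6 applies with $k=2q$. By Lemma 5 and Markov's inequality, each of the bounds
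$$\|\tilde Z\|\le\sqrt W/20,\qquad\|b\|\le40\sqrt n\max\{1,\chi\}$$
fails with probability at most $0.01$. Hence, with probability at least $0.125$,
$$\|\hat\Delta-\Delta\|>\frac{\gamma\kappa\sqrt W}{20}=\frac{\chi\sqrt n}{4000}\ge\epsilon_0\min\{1,\chi\}\,\|b\| .$$
The procedure fails with probability at most $0.1$ on each instance. Therefore $\epsilon>\epsilon_0\min\{1,\chi\}$, which forces $\chi<\epsilon/\epsilon_0$.

On the other hand, $h\ge n/(2r)\ge d/(10r)$, so
$$\chi\ge\frac{\omega d}{20r}\min\Big\{1,\sqrt{\frac mr}\Big\}.$$
Combining the two bounds gives $r>\min\{\epsilon_0\nu/20,\ m^{1/3}(\epsilon_0\nu/20)^{2/3}\}$, as required. ∎

## 6 Special Cases and Conditions

### 6.1 Two Special Cases

Theorems 1–3 immediately give the following result.

**Corollary 1.** Let $\epsilon\le\epsilon_0$ and $\sqrt\epsilon\ln m\le1$. Then
$$c^{\rm det}\asymp1+\min\{d,\nu\},\qquad c^{\rm ran}\asymp1+\min\{d,\ \nu,\ m^{1/3}\nu^{2/3}\}.$$
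For a Gauss–Seidel sweep ($m=1$, $\omega=1$), the randomized cost is of order $\min\{p,(p/\epsilon)^{2/3}\}$. This order is unchanged if $H$ is known to have unit diagonal.

For fixed $\omega$ and $\epsilon\le\epsilon_0$ and arbitrary $m$, the randomized cost is $\min\{d,(pd)^{1/3}\}$ up to a logarithmic factor. By Theorem 3, an unbounded saving over the direct implementation is then possible only when the number of subvectors is much larger than their length.

Condition A2 allows $\|H\|$ to be as large as $\omega d$. The cyclic iteration tolerates such gains, whereas the non-cyclic iteration is unstable once $\|H\|>2$. For gains that suit both methods, the cost is much smaller.

**Corollary 2.** If it is known that $\|H\|\le\lambda$, then $O(1+\lambda^2\epsilon^{-2}\ln^2d)$ gradients suffice.

*Proof.* In Section 4, take $\hat H=0$ and $J=0$. Then $B\le\lambda\lceil\log_2d\rceil$. Lemma 3 and Jensen's inequality give $\|\operatorname{low}(H)\|\le B$. If $B\le\epsilon/2$, return $b$.

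Otherwise put $N_0=\lceil8B^2\rceil$. Start from $b$ if $B\le1$, and from $0$ if $B>1$. The squared error relative to $\|\Delta\|^2$ is at most $\min\{1,B^2\}\le9B^2/N_0$. Run stages with $N=2N_0,4N_0,\dots$. By Lemma 4 and induction, the expected relative squared error after a stage is at most $9B^2/N$. Stop once $N\ge3600B^2/\epsilon^2$, and conclude as in Step 3 of Theorem 2. ∎

### 6.2 On the Conditions

*Condition A1.* The results apply to a stochastic iteration in which one convex quadratic sample loss is used for all subvectors, provided that loss satisfies A2. A sample is shared in this way in the least-mean-squares experiments of Hernández Cuevas (2017, Section 7.3). The results do not cover iterations that draw a new sample loss for each subvector. The lower bounds also hold for any larger class of losses.

*Condition A2.* This says that no subvector update overshoots the minimum of the loss along its own direction. It involves only the diagonal blocks of $H$.

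*Condition A3.* Only gradients are counted. The procedure of Theorem 2 performs $O(pk^2)$ other arithmetic operations, since $\hat H$ has rank at most $2k$ and step 2 of Algorithm 1 takes $O(pk)$ operations by forward substitution. The saving is therefore relevant when gradients are expensive. No attempt was made to optimize the constants.

*The accuracy criterion.* The upper bounds establish $\|\hat\Delta-\Delta\|_+\le\epsilon\|\Delta\|/2$, which is stronger than (2). The same orders therefore hold if the error is measured relative to the cyclic step, in either of the two norms.

## 7 Overall Concluding Remarks and Future Work

With only full gradients available, a Gauss–Seidel sweep in dimension $p$ costs order $p^{2/3}$ non-cyclic iterations at a fixed small accuracy. This saving is unavailable to deterministic implementations, and the exponent cannot be lowered.

Two questions remain. First, for long subvectors and moderate accuracy, the randomized bounds differ by at most the factor $1+\sqrt\epsilon\ln m$, and we do not know whether this factor is needed. Second, the randomized implementation uses the linearity of the gradient. It would be of interest to determine how much smoothness of the Hessian allows a similar saving for non-quadratic losses.

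## Bibliography

Alacaoglu, A., & Malitsky, Y. (2022). Stochastic variance reduction for variational inequality methods. *Conference on Learning Theory*. arXiv:2102.08352.

Amsel, N., Chen, T., Duman Keles, F., Halikias, D., Musco, C., & Musco, C. (2024). Fixed-sparsity matrix approximation from matrix-vector products. arXiv:2402.09379.

Baur, W., & Strassen, V. (1983). The complexity of partial derivatives. *Theoretical Computer Science*, 22, pp. 317–330.

Bekas, C., Kokiopoulou, E., & Saad, Y. (2007). An estimator for the diagonal of a matrix. *Applied Numerical Mathematics*, 57, pp. 1214–1229.

Braverman, M., Hazan, E., Simchowitz, M., & Woodworth, B. (2020). The gradient complexity of linear regression. *Conference on Learning Theory*. arXiv:1911.02212.

Chen, T., Duman Keles, F., Halikias, D., Musco, C., Musco, C., & Persson, D. (2024). Near-optimal hierarchical matrix approximation from matrix-vector products. arXiv:2407.04686.

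Dereziński, M., Epperly, E. N., & Meyer, R. A. (2026). The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

Frangella, Z., Tropp, J. A., & Udell, M. (2023). Randomized Nyström preconditioning. *SIAM Journal on Matrix Analysis and Applications*, 44. arXiv:2110.02820.

Hernández Cuevas, K. (2017). *Cyclic Stochastic Optimization: Generalizations, Convergence, and Applications in Multi-Agent Systems*. Ph.D. thesis, Johns Hopkins University. arXiv:1707.06700.

Kopecká, E., & Müller, V. (2014). A product of three projections. *Studia Mathematica*, 223, pp. 175–186.

Kwapień, S., & Pełczyński, A. (1970). The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 34, pp. 43–68.

Meyer, R. A., Musco, C., Musco, C., & Woodruff, D. P. (2021). Hutch++: optimal stochastic trace estimation. *Symposium on Simplicity in Algorithms*, pp. 142–155.

Nesterov, Y. (2012). Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM Journal on Optimization*, 22, pp. 341–362.

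Sun, R., & Ye, Y. (2021). Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Mathematical Programming*, 185, pp. 487–520.
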